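# The Price of Hiding Missingness: Locally Private Regression with Missing Covariates at Every Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression with missing covariates, the list of entries that a person left blank can be as sensitive as the entries themselves. We ask how much it costs to protect this list under local differential privacy. For the standard Gaussian model, we determine the sample complexity of sequentially interactive protocols up to absolute constants, both when the list is hidden and when it is disclosed. The result covers every noise level and every observation probability $q$. At bounded signal-to-noise ratio in dimension $d$, disclosed missingness costs nothing until $q$ falls to $1/d$, and hiding it costs a factor $\Theta(1/q)$. At high signal-to-noise ratio, the factor can be exponential in $d$. The upper bound is attained by a modified Gradient EM algorithm with one private bit per user. The lower bound rests on a Hardy inequality for averages of bounded ridge functions. It also shows that noiseless regression with complete data needs $\Theta(d^2\log(1/\alpha)/\epsilon^2)$ users for accuracy $\alpha$.

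## 1 Introduction

Linear Regression with Missing Covariates (RMC) is one of the standard models for the statistical analysis of the Expectation Maximization (EM) algorithm (Balakrishnan et al., 2017). Wang et al. (2020) gave a differentially private Gradient EM algorithm for it and observed that their approach extends to the local model. Their guarantee needs a bounded signal-to-noise ratio (SNR), a small enough missing probability and a good initial point. They left lower bounds for RMC open.

An RMC record has two parts: the observed values, and the *pattern* that says which values are observed. The usual definition of privacy protects both. This is appropriate when the pattern shows which medical tests were ordered or which questions were declined. It is unnecessary when the pattern comes from a split questionnaire or a faulty sensor. A data collector who has to choose between the two guarantees needs to know **how many additional users it takes to hide the pattern of missing covariates**.

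We answer this question in the local model. Let $q$ be the probability that a covariate is observed, let $p=1-q$, and let $\sigma^2$ be the noise variance. Define

$$
H(r)=\frac{a}{\sigma^2+p+r^2}+\frac{b}{\sigma^2+r^2},
\qquad
N(\alpha)=\frac{d^2}{\epsilon^2}\int_\alpha^1\frac{dr}{r^3H(r)},
\tag{1}
$$

where

| | $a$ | $b$ |
|---|---|---|
| pattern disclosed | $\min\{1,qd\}$ | $q^{d}$ |
| pattern hidden | $q\min\{1,qd\}$ | $q^{2d}$ |

Our contributions are the following.

- We show that, in both settings, $\Theta(N(\alpha))$ users are necessary and sufficient to estimate a parameter in the unit ball within error $\alpha$. The constants are absolute. The result holds for all $q\in(0,1]$, $\sigma\ge0$, $\epsilon\in(0,1]$, $d\ge50$ and $\exp(-e^d)\le\alpha\le2^{-7}$. The algorithm needs no initial estimate.
- We deduce that, up to constants, the price of hiding the pattern lies between $q^{-1}$ and $q^{-d}$, and that both ends occur. With a disclosed pattern and bounded SNR, records with about one observed covariate are as useful as complete records.
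- We prove a Hardy inequality that limits how fast any protocol can sharpen the posterior. However small the noise is, one user multiplies the expected Fisher information of the posterior by at most $1+O(\epsilon^2/d^2)$. This gives sharp lower bounds even when the distributions in the model are mutually singular.

## 2 Related Work

After Wang et al. (2020), Zhang and Zhang (2021) obtained near-optimal guarantees for private EM in the central model. Without privacy, regression with missing covariates is studied by Loh and Wainwright (2012), Wang et al. (2019), and Risebrow and Berrett (2026). It is known from this line of work that missing covariates act as additional noise, and the effect of rare, fully informative records already appears in the lower bound of Wang et al. (2019).

Roburin et al. (2026) study how missing data amplify a privacy guarantee. We instead fix the guarantee and ask for the optimal accuracy. Hiding the support of a user's vector is also an issue in locally private aggregation of key-value data and sparse vectors (Gu et al., 2020; Zhou et al., 2022). Those papers concern frequencies and means, and our high-SNR phenomena have no counterpart there.

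Minimax theory for local privacy goes back to Duchi et al. (2018). Lower bounds for interactive protocols are given by Duchi and Rogers (2019), Barnes et al. (2020), and Acharya et al. (2020). Chen et al. (2025) treat private regression with general covariate distributions. Our proof follows Barnes et al. in adding up the Fisher information of the messages, and follows Duchi and Ruan (2024) in bounding it by the $L^1$ norm of a score. These bounds degenerate as $\sigma\to0$, and the Hardy inequality is what replaces them.

One step in its proof adapts the Fourier method for random projections of measures (Kaufman, 1968). Sharan et al. (2019) used a related smoothing property of projections to prove memory lower bounds for regression.

## 3 Preliminaries

Vector norms are Euclidean and $\odot$ is the coordinatewise product. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

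**Linear Regression with Missing Covariates (RMC).** Let $\|\beta^*\|\le1$ and

$$Y=\langle X,\beta^*\rangle+V,\qquad X\sim\mathcal N(0,I_d),\quad V\sim\mathcal N(0,\sigma^2).$$

The pattern $S\subseteq[d]$ contains each index independently with probability $q$. The variables $X,V,S$ are independent, and $q,\sigma$ are known. Each user holds an independent copy of the record $W=(S,X_S,Y)$. The SNR is at most $1/\sigma$. Throughout, $d\ge50$ and $0<\epsilon\le1$.

**Definition 1 (Protocols).** Users speak once each, in order. User $i$ sends a message drawn from a channel $Q_i(\cdot\mid W_i)$ with a standard Borel output space. The channel may depend on public randomness and on earlier messages.

- The protocol is $\epsilon$-locally differentially private ($\epsilon$-LDP) with *hidden pattern* if $Q_i(E\mid w)\le e^\epsilon Q_i(E\mid w')$ for all events $E$ and all records $w,w'$.
- It is $\epsilon$-LDP with *disclosed pattern* if this inequality is required only for records with the same pattern. In that case the pattern is sent along with the message.

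**Definition 2 (Sample complexity).** We write $n_{\rm hid}(\alpha)$ and $n_{\rm dis}(\alpha)$ for the least number of users with which a protocol of the respective kind outputs $\hat\beta$ such that $\mathbb P(\|\hat\beta-\beta^*\|\le\alpha)\ge2/3$ for every $\|\beta^*\|\le1$.

**Definition 3 (Fisher information of a density).** For a density $\rho$ on $\mathbb R^k$ with $\sqrt\rho$ in the Sobolev space $H^1(\mathbb R^k)$, let

$$J(\rho)=\int\|\nabla\log\rho\|^2\rho=4\int\|\nabla\sqrt\rho\|^2 .$$

## 4 Main Method

### 4.1 Main Difficulty

The privacy noise of an algorithm is proportional to the range of the statistic that it releases. A fixed truncation level therefore cannot benefit from a high SNR. The level must shrink with the residuals. For a typical record the residual variance can stay as large as $\sigma^2+p$, whereas for a complete record it goes down to $\sigma^2$. Complete records have probability only $q^d$, so the best records to use depend on the current error.

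The lower bound is the harder part. Under local privacy, the likelihood of a message is governed by the expectation $F(\beta)$ of a bounded function of the record. The usual argument bounds $\|\nabla F\|$ uniformly in $\beta$. For complete records, no uniform bound better than $O(1/\sigma)$ holds. Indeed, the function $\operatorname{sign}(x_1)\operatorname{sign}(y-\langle x,\beta_0\rangle)$ gives

$$\|\nabla F(\beta_0)\|=\frac{2}{\pi\sigma}.$$

Restricting to a finite set of parameters does not remove the problem, since at $\sigma=0$ a single complete record identifies the parameter within such a set.

In this example, however, the gradient is large only near $\beta_0$. To exploit it, the protocol must already know where the parameter is. We will prove that every bounded function has this limitation.

### 4.2 Our Method

In RMC, the observed block of the EM gradient at $\beta$ is a scalar multiple of $(Y-\langle\beta_S,X_S\rangle)X_S$. We keep this block and replace its two factors by bounded functions. We then privatize it with a one-bit form of the $\ell_2$ randomizer of Duchi et al. (2018). Recentering a private query at an earlier estimate is a familiar device; see Joseph et al. (2019).

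An iteration that starts with error at most $r$ uses one of two options. Each option specifies a family $\mathcal S$ of admissible patterns and three numbers.

| option | $\mathcal S$ | $\lambda$ | $L^2$ | $T^2$ |
|---|---|---|---|---|
| available cases | patterns of size at most $1+16qd$ | $q$ | $1+16qd$ | $16(\sigma^2+p+r^2)$ |
| complete cases | $\{[d]\}$ | $q^d$ | $d$ | $16(\sigma^2+r^2)$ |

Let $\kappa=1$ if the pattern is hidden and $\kappa=\lambda$ if it is disclosed. For a sufficiently large absolute constant $C_0$, the batch size of an option is

$$m=\left\lceil \frac{C_0\,\kappa\, dL^2T^2}{\lambda^2r^2\epsilon^2}\right\rceil .\tag{2}$$

**Algorithm 1 (LDP Gradient EM with shrinking scale).** Set $\beta^0=0$ and $c_\epsilon=\tanh(\epsilon/2)$. For $t=0,\dots,\lceil\log_2(1/\alpha)\rceil-1$, do the following.

1. Put $r=2^{-t}$. Choose the option with the smaller $m$, and take $m$ new users.
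2. Each of these users computes the vectors $M,G\in\mathbb R^d$ given by
$$M_j=\mathbf 1\{j\in S,\ S\in\mathcal S\},\qquad G_j=M_j\operatorname{sign}(X_j)\sin\frac{Y-\langle\beta^t_S,X_S\rangle}{T}.$$
3. Each user receives a fresh public vector $\xi\sim\mathcal N(0,I_d)$ and sends a random bit $z\in\{-1,1\}$ with mean $c_\epsilon(\|G\|/L)\operatorname{sign}\langle\xi,G\rangle$.
4. The server forms $U=z\xi$ if the pattern is hidden and $U=z\,\xi\odot M$ if it is disclosed. With $\bar U$ the batch average, it sets
$$\beta^{t+1}=\beta^t+\frac{\pi LT}{2c_\epsilon\lambda}\,\bar U .$$

Output the last iterate $\hat\beta$.

For a given option, the users send the same private bits in both settings. A server that knows the pattern can discard the noise in the coordinates on which a user has nothing to report. This reduces the variance by the factor $\lambda$, which is $q$ or $q^d$.

**Theorem 1 (Privacy and accuracy).** Algorithm 1 is $\epsilon$-LDP in the respective sense. If $\exp(-e^d)\le\alpha\le2^{-7}$, it uses at most $C\,N(\alpha)$ users, and $\|\hat\beta-\beta^*\|\le\alpha$ with probability at least $1-2e^{-d}$.

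Next we state the inequality behind the lower bound. The map $\Psi$ allows us to place the prior on a sphere. We need this because $\|\beta^*\|$ can be learned from $Y$ alone, at a rate that does not deteriorate as $q\to0$.

**Theorem 2 (Hardy inequality).** Let $k\ge48$, and let $\Psi:\mathbb R^k\to\mathbb R^d$ satisfy

$$\|\theta-\theta'\|\le\|\Psi(\theta)-\Psi(\theta')\|\le2\|\theta-\theta'\|\quad\text{for all }\theta,\theta'.$$

Let $\sigma>0$, let $f:\mathbb R^d\times\mathbb R\to[-1,1]$ be measurable, and put $F(\beta)=\mathbb Ef(X,\langle X,\beta\rangle+V)$. Then every $u\in H^1(\mathbb R^k)$ satisfies

$$\int\|(\nabla F)(\Psi(\theta))\|^2\,u(\theta)^2\,d\theta\le\frac{C}{k^2}\int\|\nabla u\|^2 .$$

The constant does not depend on $\sigma$.

Thus $\|\nabla F\|^2$ obeys the same bound as the weight $\|\theta-\theta_0\|^{-2}$ in the classical Hardy inequality. We apply this with $u^2$ equal to the current posterior density.

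**Theorem 3 (Lower bound).** Let $0<\alpha\le2^{-7}$, $q\in(0,1]$ and $\sigma\ge0$. In either setting, every $\epsilon$-LDP protocol that meets the requirement of Definition 2 uses at least $c\,N(\alpha)$ users.

**Remark 1.** Theorem 3 also holds for $(\epsilon,\delta)$-LDP protocols with $n$ users whenever $\delta\le\min\{\epsilon,1/n\}/5$. The reduction is given at the end of Appendix B.

**Comparing with Previous Results.** The local mean estimator of Wang et al. (2020) has error of order $n^{-1/4}$, so the guarantee that it gives for RMC needs order $\alpha^{-4}$ users. Theorem 1 needs at most order $\alpha^{-2}$, and it removes their conditions on the SNR, the missing probability and the initial point. For complete data, the uniform Fisher information argument gives $\Omega(\sigma^2d^2/(\alpha^2\epsilon^2))$, which vanishes with $\sigma$. Counting the information in the messages gives $\Omega(d\log(1/\alpha)/\epsilon^2)$. Theorem 3 improves the second bound by a factor of $d$. We are not aware of an earlier proof of this, even for $q=1$.

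## 5 Implications for Some Specific Regimes

In this section $\exp(-e^d)\le\alpha\le2^{-7}$. By Theorems 1 and 3, it remains only to evaluate (1). The two versions of $H$ satisfy $q^dH_{\rm dis}\le H_{\rm hid}\le qH_{\rm dis}$, so

$$c\,q^{-1}\le \frac{n_{\rm hid}(\alpha)}{n_{\rm dis}(\alpha)}\le C\,q^{-d}.$$

### 5.1 Bounded Signal-to-Noise Ratio

If $\sigma\ge1$, then $H(r)\asymp a/\sigma^2$ on $[0,1]$, because $b\le a$.

**Corollary 1.** If $\sigma\ge1$, then

$$n_{\rm dis}(\alpha)\asymp\frac{\sigma^2d^2}{\alpha^2\epsilon^2\min\{1,qd\}},\qquad n_{\rm hid}(\alpha)\asymp\frac{n_{\rm dis}(\alpha)}{q}.$$

For $q\ge1/d$, the first quantity does not depend on $q$. In this range, the whole cost of the missing covariates comes from concealing which ones they are.

### 5.2 Noiseless Responses

If $\sigma=0$ and $q=1/2$, then $r^2H(r)\asymp r^2+b$ on $(0,1]$. The integral in (1) is then of order $b^{-1}\log(1+b/\alpha^2)$.

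**Corollary 2.** If $\sigma=0$ and $q=1/2$, then

$$n_{\rm dis}(\alpha)\asymp\frac{d^2\,2^d}{\epsilon^2}\log\Big(1+\frac{2^{-d}}{\alpha^2}\Big),\qquad n_{\rm hid}(\alpha)\asymp\frac{d^2\,4^d}{\epsilon^2}\log\Big(1+\frac{4^{-d}}{\alpha^2}\Big).$$

The price of hiding is therefore constant for $\alpha\ge2^{-d/2}$ and of order $2^d$ for $\alpha\le4^{-d}$. In both settings the error first decays like $n^{-1/2}$. It decays exponentially once complete cases become worth using.

### 5.3 Complete Data

If $q=1$, then $H(r)=2/(\sigma^2+r^2)$.

**Corollary 3.** Locally private linear regression with standard Gaussian covariates has sample complexity

$$\Theta\left(\frac{d^2}{\epsilon^2}\Big(\frac{\sigma^2}{\alpha^2}+\log\frac1\alpha\Big)\right).$$

**Remark 2.** This lower bound also applies to estimating $\pm\beta^*$ in the symmetric Mixture of Regressions Model. A user can generate a record of that model by multiplying $Y$ by a random sign. The parameters in our proof have last coordinate at least $\sqrt3/2$, so the sign of the estimate can be corrected afterwards.

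## 6 Conclusion

We determined the locally private sample complexity of RMC at every missing probability and noise level, with the pattern hidden or disclosed. Hiding the pattern costs a factor $1/q$ at bounded SNR and as much as $q^{-d}$ at high SNR.

Several questions remain. Firstly, our lower bound concerns protocols in which each user speaks once, and we do not know whether repeated queries can remove the logarithm in Corollary 3. Secondly, we used a known identity covariance and patterns that are independent of the data. Finally, we have not determined the analogue of (1) in the central model or for large $\epsilon$.

## Appendix A Preliminaries

We use the following standard facts.

**Fact 1 (Classical Hardy inequality).** For $k\ge3$, $u\in H^1(\mathbb R^k)$ and $\theta_0\in\mathbb R^k$,

$$\int \frac{u(\theta)^2}{\|\theta-\theta_0\|^{2}}\,d\theta\le\frac4{(k-2)^2}\int\|\nabla u\|^2 .$$

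**Fact 2.** If $\theta\sim\mathcal N(0,I_k/k)$ and $k\ge2$, then $\|\theta\|$ and $\|\theta\|^{-1}$ have $L^{k/2}$ norm at most $C$. This follows from $\mathbb E\|\theta\|^s=(2/k)^{s/2}\Gamma(\frac{k+s}2)/\Gamma(\frac k2)$ and Stirling's formula.

**Fact 3.** For $X\sim\mathcal N(0,I_d)$, $l\le4$ and vectors $x_0,\dots,x_l$,

$$\Big|\mathbb E\,e^{i\langle x_0,X\rangle}\prod_{j=1}^l\langle x_j,X\rangle\Big|\le Ce^{-\|x_0\|^2/4}\prod_{j=1}^l\|x_j\|.$$

This follows by differentiating $e^{-\|x_0\|^2/2}$ in the directions $x_1,\dots,x_l$.

**Fact 4.** If $K\sim\mathrm{Bin}(l,p)$ with $p>0$, then

$$\mathbb E\frac{\mathbf 1\{K\ge1\}}{K^2}\le\mathbb E\frac6{(K+1)(K+2)}\le\frac6{(l+1)^2p^2}.$$

We also write $\chi(r)=1/(r^2H(r))$, so that $N(\alpha)=(d/\epsilon)^2\int_\alpha^1\chi(r)\,dr/r$. It is immediate from (1) that

$$H\text{ and }\chi\text{ are nonincreasing},\qquad \chi(r/2)\le4\chi(r).\tag{3}$$

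## Appendix B Omitted Proofs

### Proof of Theorem 1

We have $\|G\|\le L$. Each value of $z$ therefore has probability between $(1-c_\epsilon)/2$ and $(1+c_\epsilon)/2$. The ratio of these numbers is $e^\epsilon$, which proves privacy.

Fix an iteration and condition on the past. Suppose that $\Delta=\beta^*-\beta^t$ has norm at most $r$. We show that the next error is at most $r/2$ with probability at least $1-e^{-2d}$.

*Mean of the step.* Given a pattern $S\ni j$, the residual $Y-\langle\beta_S^t,X_S\rangle$ is the sum of $\Delta_jX_j$ and an independent centered Gaussian variable with variance

$$s^2=\sigma^2+\|\Delta_{S\setminus\{j\}}\|^2+\|\beta^*_{S^c}\|^2 .$$

The addition formula for the sine gives

$$\mathbb EG_j=\mathbb E\sin(\Delta_j|X_j|/T)\cdot\mathbb E\big[M_je^{-s^2/(2T^2)}\big].$$

We have $|\Delta_j|/T\le1/4$ and $\mathbb E|X_j|^3=2\mathbb E|X_j|$. The first factor is thus $\sqrt{2/\pi}\,\Delta_j/T$ times a number in $[1-\frac1{48},1]$.

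The second factor is $\lambda$ times a number in $[1-\frac1{16}-\frac1{32},1]$. For complete cases, this holds because $s^2\le T^2/16$. For available cases, we have $\mathbb E[s^2\mid j\in S]\le\sigma^2+r^2+p=T^2/16$, and Markov's inequality gives $\mathbb P(S\notin\mathcal S\mid j\in S)\le1/16$.

Since $G=G\odot M$, in both settings we have $\mathbb E[U\mid W]=c_\epsilon\sqrt{2/\pi}\,G/L$. Hence the expected step has coordinates $(1-\eta_j)\Delta_j$ with $0\le\eta_j\le1/8$. It lies within $r/8$ of $\Delta$.

*Fluctuation of the step.* Let $A=\sum_{i=1}^m(U_i-\mathbb EU_i)$, so that $\mathbb E\|A\|^2\le\kappa md$. An independent copy $A'$ satisfies $\|A'\|\le\sqrt{2\kappa md}$ with probability at least $1/2$. With independent uniform signs $s_i$, symmetrization gives

$$\mathbb P\big(\|A\|>\sqrt{2\kappa md}+2x\big)\le2\,\mathbb P(\|A-A'\|>2x)\le4\,\mathbb P\Big(\Big\|\sum_i s_iU_i\Big\|>x\Big).$$

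The products $s_iz_i$ are uniform signs independent of all records and all $\xi_i$. Given the patterns, $\sum_is_iU_i$ therefore has independent centered Gaussian coordinates. Their variances are $m$ in the hidden setting and $\sum_iM_{ij}$ in the disclosed setting. By the Chernoff bound, all of them are at most $2\kappa m$, except with probability $de^{-\kappa m/3}$.

A chi-square variable with $d$ degrees of freedom exceeds $16d$ with probability at most $e^{-3d}$. Also, (2) gives $\kappa m\ge9d$, because $\kappa\ge\lambda$, $L\ge1$ and $T\ge r$. Taking $x=\sqrt{32\kappa md}$, we obtain

$$\mathbb P\big(\|A\|>13\sqrt{\kappa md}\big)\le4(d+1)e^{-3d}\le e^{-2d}.$$

Outside this event, the step differs from its mean by at most

$$\frac{13\pi LT}{2c_\epsilon\lambda}\sqrt{\frac{\kappa d}m}\le\frac{3r}8,$$

provided that $C_0$ is large enough. The new error is then at most $r/2$. There are at most $2e^d$ iterations, and a union bound proves the accuracy claim.

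*Number of users.* The quantity $\kappa dL^2/\lambda^2$ is at most $17d^2/a$ for available cases and equals $d^2/b$ for complete cases. The smaller batch thus has size at most $C(d/\epsilon)^2\chi(r)$. Summing over dyadic $r\in(\alpha,1]$ and using (3) gives $C\,N(\alpha)$. ∎

### Proof of Theorem 2

We first show that the gradient of $F$ is rarely large under any isotropic Gaussian measure.

**Lemma 1.** Under the assumptions of Theorem 2, let $\theta\sim\mathcal N(\theta_0,r^2I_k/k)$ with arbitrary $\theta_0$ and $r>0$. For every $\tau>0$,

$$\mathbb P\big(\|(\nabla F)(\Psi(\theta))\|>\tau\big)\le\Big(\frac C{\tau r}\Big)^{k/12}.$$

*Proof.* Replace $\Psi(\theta)$ by $(\Psi(\theta_0+r\theta)-\Psi(\theta_0))/r$ and $f(x,y)$ by $f(x,\langle x,\Psi(\theta_0)\rangle+ry)$. Replace also $\sigma$ by $\sigma/r$ and $\tau$ by $\tau r$. This reduces the claim to the case $\theta_0=0$, $r=1$, $\Psi(0)=0$.

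Let $\gamma=\mathcal N(0,I_k/k)$ and let $A$ be the event in the lemma. We may assume $\gamma(A)>0$, and we put $\mu=\gamma(\cdot\mid A)$. For $\theta\in A$, write $\beta=\Psi(\theta)$ and $\zeta=\nabla F(\beta)/\|\nabla F(\beta)\|$. With $\varphi_\sigma$ the density of $V$, define

$$g(x,y)=-\int\langle\zeta,x\rangle\,\varphi_\sigma'(y-\langle x,\beta\rangle)\,d\mu(\theta).$$

Differentiating $F$ under the integral sign gives

$$\tau\le\int\langle\zeta,\nabla F(\beta)\rangle\,d\mu=\mathbb E\int f(X,y)g(X,y)\,dy\le\mathbb E\int|g(X,y)|\,dy .$$

Let $\hat g(x,\omega)=\int g(x,y)e^{i\omega y}dy$. The Cauchy–Schwarz inequality and Plancherel's theorem yield

$$\tau^2\le\pi\,\mathbb E\int(1+y^2)g^2\,dy=\frac12\,\mathbb E\int\big(|\hat g|^2+|\partial_\omega\hat g|^2\big)\,d\omega .\tag{4}$$

Set

$$g_1=\int\langle\zeta,x\rangle e^{i\omega\langle x,\beta\rangle}d\mu,\qquad g_2=\int\langle\zeta,x\rangle\langle\beta,x\rangle e^{i\omega\langle x,\beta\rangle}d\mu .$$

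Then $\hat g=i\omega e^{-\sigma^2\omega^2/2}g_1$ and $\partial_\omega g_1=ig_2$. The derivative of $\omega e^{-\sigma^2\omega^2/2}$ has absolute value at most $1$. Hence the last integrand in (4) is at most

$$(2+\omega^2)|g_1|^2+2\omega^2|g_2|^2.$$

Expand the squares as double integrals over $\theta,\theta'$, and put $D=\|\theta-\theta'\|$. We have $\|\beta-\beta'\|\ge D$ and $\|\beta\|\le2\|\theta\|$. Fact 3 therefore gives

$$\mathbb E|g_1|^2\le C\iint e^{-\omega^2D^2/4}d\mu\,d\mu,\qquad \mathbb E|g_2|^2\le C\iint\|\theta\|\|\theta'\|e^{-\omega^2D^2/4}d\mu\,d\mu .$$

Integrating over $\omega$, we obtain

$$\tau^2\le C\iint \mathcal K\,d\mu\,d\mu,\qquad \mathcal K=D^{-1}+(1+\|\theta\|\|\theta'\|)D^{-3}.$$

Let $t=k/12$. Under $\gamma\otimes\gamma$, the variable $D$ is distributed as $\sqrt2\|\theta\|$. Since $6t=k/2$, Fact 2 and the Cauchy–Schwarz inequality show that $\|\mathcal K\|_{L^t(\gamma\otimes\gamma)}\le C$. By Hölder's inequality,

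$$\tau^2\le\frac{C}{\gamma(A)^2}\iint_{A\times A}\mathcal K\,d\gamma\,d\gamma\le C\gamma(A)^{-2/t}.$$

Rearranging proves the lemma. ∎

We now prove the theorem. For $j\in\mathbb Z$, let $A_j=\{\theta:\|(\nabla F)(\Psi(\theta))\|>2^j\}$. The left side of the theorem is at most

$$4\sum_j4^j\|\mathbf 1_{A_j}u\|_{L^2}^2.$$

Decompose $u=\sum_{l\in\mathbb Z}u_l$, where $\hat u_l$ is the restriction of $\hat u$ to the frequencies $k2^{l-1}<\|\omega\|\le k2^l$.

Let $\gamma_l$ be the density of $\mathcal N(0,4^{-l}I_k/k)$. Its Fourier transform is at least $e^{-k/2}$ on the support of $\hat u_l$. Hence $u_l=\gamma_l*v_l$ for a function $v_l$ with $\|v_l\|_{L^2}^2\le e^k\|u_l\|_{L^2}^2$. Jensen's inequality and Lemma 1 give

$$\int_{A_j}u_l^2\le\int v_l^2\,(\gamma_l*\mathbf 1_{A_j})\le e^k(C2^{l-j})^{k/12}\|u_l\|_{L^2}^2=(C_12^{l-j})^{k/12}\|u_l\|_{L^2}^2,$$

where $C_1=e^{12}C$. The left side is also at most $\|u_l\|_{L^2}^2$. Since $k\ge48$, it follows that

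$$\|\mathbf 1_{A_j}u_l\|_{L^2}\le\min\{1,(C_12^{l-j})^2\}\,\|u_l\|_{L^2}.$$

By the triangle inequality,

$$2^j\|\mathbf 1_{A_j}u\|_{L^2}\le\sum_l\min\{2^{j-l},\,C_1^22^{l-j}\}\cdot2^l\|u_l\|_{L^2}.$$

The right side is a convolution on $\mathbb Z$ with a kernel whose sum is an absolute constant. Young's inequality and Plancherel's theorem now give

$$\sum_j4^j\|\mathbf 1_{A_j}u\|_{L^2}^2\le C\sum_l4^l\|u_l\|_{L^2}^2\le\frac{4C}{k^2}\int\|\nabla u\|^2 .\qquad∎$$

### Proof of Theorem 3

We prove the bound for every protocol whose success probability, averaged over the following prior, is at least $1/3$. Assume first that $\sigma>0$.

*The prior.* Let $k=d-1$ and

$$\Theta=\Big[\frac1{4\sqrt d},\frac1{2\sqrt d}\Big]^k,\qquad \Psi(\theta)=\Big(\theta,\sqrt{1-\min\{\|\theta\|,1/2\}^2}\Big).$$

The map $\Psi$ satisfies the assumption of Theorem 2 and is smooth near $\Theta$. For $\theta\in\Theta$, the vector $\Psi(\theta)$ has norm $1$, and all its coordinates are at least $\ell=1/(4\sqrt d)$.

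Let $\beta^*=\Psi(\theta)$, where the coordinates of $\theta$ are independent with density $(2/\ell)\sin^2(\pi t/\ell)$ on $[\ell,2\ell]$. Their joint density $\rho_0$ satisfies $\sqrt{\rho_0}\in H^1(\mathbb R^k)$ and $J(\rho_0)=64\pi^2dk$.

*One user.* For a function $f$ of the record with $|f|\le1$, write $F_S(\theta)=\mathbb E_{\Psi(\theta)}[f(W)\mid S]$. Let $P_S$ be the probability of the pattern $S$.

**Lemma 2.** Let $\rho$ be a density supported on $\Theta$ with $\sqrt\rho\in H^1(\mathbb R^k)$. For every $S$,

$$\int\|\nabla F_S\|^2\rho\le C\min\{\sigma^{-2},\,J(\rho)/k^2\}.\tag{5}$$

Moreover, at every point of $\Theta$,

$$\sum_{S\ne[d]}P_S\sup_f\|\nabla F_S\|^2\le\frac{C\min\{1,qd\}}{\sigma^2+p},\tag{6}$$

$$\Big\|\sum_{S\ne[d]}P_S\nabla F_S\Big\|^2\le\frac{Cq\min\{1,qd\}}{\sigma^2+p}.\tag{7}$$

*Proof.* Fix a unit direction in $\mathbb R^k$ and let $\partial$ denote the derivative along it. Put $\beta=\Psi(\theta)$ and $h=\partial\Psi(\theta)$. Then $\|h\|\le2$ and $\langle h,\beta\rangle=0$.

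Given $S$ and $X_S$, the residual $R=Y-\langle\beta_S,X_S\rangle$ is $\mathcal N(0,v)$ with $v=\sigma^2+\|\beta_{S^c}\|^2$. The derivative of the conditional log-likelihood is

$$\frac{\langle h_S,X_S\rangle R}{v}+\frac{\langle h_{S^c},\beta_{S^c}\rangle}{v}\Big(\frac{R^2}v-1\Big).$$

Since $|f|\le1$, we get

$$|\partial F_S|\le\frac{\|h_S\|}{\sqrt v}+\frac{2|\langle h_{S^c},\beta_{S^c}\rangle|}{v}\le\frac{6\cdot\mathbf 1\{S\neq\emptyset\}}{\sqrt v}.\tag{8}$$

The case $S=\emptyset$ uses $\langle h,\beta\rangle=0$. As $v\ge\sigma^2$, this proves the first bound in (5). The second follows from the chain rule and Theorem 2 with $u=\sqrt\rho$.

For (6) and (7) we may assume $p>0$. We have $v\ge\sigma^2+|S^c|/(16d)$. Fact 4 and the Cauchy–Schwarz inequality give

$$\mathbb E\big[\mathbf 1\{S\ne[d]\}\,v^{-s}\big]\le C(\sigma^2+p)^{-s},\qquad s=1,2.\tag{9}$$

The same bound holds conditionally on $j\in S$, for any $j$. Now (6) follows from (8) and (9), because $\mathbf 1\{S\ne\emptyset\}$ is bounded both by $1$ and by $\sum_j\mathbf 1\{j\in S\}$.

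If $q\ge1/2$, then (7) follows from (6) by Jensen's inequality. Suppose that $q<1/2$. Orthogonality gives

$$|\langle h_{S^c},\beta_{S^c}\rangle|=|\langle h_S,\beta_S\rangle|\le\|h_S\|.$$

Put $\Gamma=\mathbf 1\{S\ne[d]\}(v^{-1/2}+2v^{-1})$. By (8) and the Cauchy–Schwarz inequality,

$$\Big(\sum_{S\ne[d]}P_S\,\partial F_S\Big)^2\le\big(\mathbb E[\|h_S\|\Gamma]\big)^2\le\mathbb P(S\ne\emptyset)\sum_jh_j^2\,q\,\mathbb E[\Gamma^2\mid j\in S].$$

Here $\mathbb P(S\ne\emptyset)\le\min\{1,qd\}$. Since $p>1/2$, (9) gives $\mathbb E[\Gamma^2\mid j\in S]\le C/(\sigma^2+p)$. The direction was arbitrary, so (7) follows. ∎

*Growth of the Fisher information.* Let $\rho_i$ be the posterior density of $\theta$ given the public randomness and the first $i$ messages. Put

$$J_i=\mathbb EJ(\rho_i),\qquad r_i=k/\sqrt{J_i}.$$

In particular, $1/26\le r_0\le1/25$.

Consider the hidden setting. Condition on the history before user $i+1$, and let $\nu$ be the output law of that user's channel on one fixed record. By privacy, the channel has density

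$$1+(e^\epsilon-1)f_z(w)\in[e^{-\epsilon},e^\epsilon]$$

with respect to $\nu$, where $|f_z|\le1$. Writing $F_{z,S}$ for the function $F_S$ associated with $f_z$, the likelihood of the message $z$ is

$$\Lambda_z(\theta)=1+(e^\epsilon-1)\sum_SP_SF_{z,S}(\theta).$$

It is at least $e^{-1}$, and by (8) its gradient is bounded uniformly in $z$. By induction, the square root of every posterior lies in $H^1(\mathbb R^k)$.

We have $\nabla\log\rho_{i+1}=\nabla\log\rho_i+\nabla\log\Lambda_z$. Given $\theta$ and the history, the last term has mean zero, because $\int\Lambda_z\,d\nu(z)=1$. Therefore

$$0\le J_{i+1}-J_i=\mathbb E\|\nabla\log\Lambda_z\|^2\le C\epsilon^2\,\mathbb E\iint\Big\|\sum_SP_S\nabla F_{z,S}\Big\|^2\rho_i\,d\theta\,d\nu(z).\tag{10}$$

In the disclosed setting, use a separate reference law $\nu_S$ for each pattern. The law of $S$ does not depend on $\theta$, so the same computation gives

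$$0\le J_{i+1}-J_i\le C\epsilon^2\,\mathbb E\sum_SP_S\iint\|\nabla F_{z,S}\|^2\rho_i\,d\theta\,d\nu_S(z).\tag{11}$$

Separate the term $S=[d]$ and bound it by (5). Its weight is at most $2q^{2d}$ in (10) and is $q^d$ in (11). Bound the remaining terms by (7) and (6), respectively. In both settings, this yields

$$J_{i+1}-J_i\le C\epsilon^2\Big(\frac a{\sigma^2+p}+\frac b{\sigma^2+r_i^2}\Big).\tag{12}$$

Applying (5) to every pattern instead, with Jensen's inequality in (10), yields

$$J_{i+1}-J_i\le C\epsilon^2/r_i^2.\tag{13}$$

If $r_i^2\le\sigma^2+p$, the right side of (12) is at most $C\epsilon^2H(r_i)$. Otherwise $p<r_i^2\le r_0^2<1/2$, so $a\ge1/2$ and $H(r_i)\ge1/(4r_i^2)$. In that case (13) gives the same bound. Since $H$ is nonincreasing,

$$\int_{r_{i+1}}^{r_i}\frac{dr}{r^3H(r)}\le\frac{r_{i+1}^{-2}-r_i^{-2}}{2H(r_i)}=\frac{J_{i+1}-J_i}{2k^2H(r_i)}\le\frac{C\epsilon^2}{d^2}.$$

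Summing over the $n$ users, we get

$$n\ge\frac{c\,d^2}{\epsilon^2}\int_{r_n}^{r_0}\chi(r)\frac{dr}r .\tag{14}$$

*From information to error.* Let $\hat\theta$ consist of the first $k$ coordinates of $\hat\beta$. Markov's inequality and Fact 1, applied to $\sqrt{\rho_n}$, give

$$\frac13\le\mathbb P(\|\hat\theta-\theta\|\le\alpha)\le\alpha^2\,\mathbb E\|\hat\theta-\theta\|^{-2}\le\frac{\alpha^2J_n}{(k-2)^2}.$$

Thus $r_n\le2\alpha$, and the integral in (14) covers $[2\alpha,1/26]$. Since $\alpha\le2^{-7}$, this interval contains both $[2\alpha,4\alpha]$ and $[1/52,1/26]$. By (3), the integrals over these two pieces dominate those over $[\alpha,2\alpha]$ and $[1/26,1]$, respectively, up to constants. Hence $n\ge c\,N(\alpha)$.

*The case $\sigma=0$.* Take a protocol whose average success probability at $\sigma=0$ exceeds $1/3$, and run it at noise levels $\sigma'\downarrow0$. For bounded $f$ and fixed $(S,x)$, the convolution $f(S,x_S,\cdot)*\varphi_{\sigma'}$ converges to $f(S,x_S,\cdot)$ almost everywhere.

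Under the prior, $\Psi(\theta)$ has a density on the unit sphere, so $\langle x,\Psi(\theta)\rangle$ has a density for every $x\ne0$. By dominated convergence, each likelihood factor converges in $L^1(\rho_0)$ to its noiseless version. The factors are bounded, so the joint law of $\theta$ and the transcript converges in total variation.

The average success probability therefore exceeds $1/3$ for some $\sigma'>0$, and the bound above applies. Since $N(\alpha)$ is nondecreasing in the noise level, the theorem follows. ∎

### Proof of Remark 1

For an $(\epsilon,\delta)$-LDP channel, choose $\nu$, or $\nu_S$, as above. For each record, delete the part of the output law that is singular to $\nu$, and clip the remaining density to $[e^{-\epsilon},e^\epsilon]$. By the privacy inequalities, this removes mass at most $\delta$ and adds mass at most $\delta$.

After normalization, the output law has moved by at most $3\delta/2$ in total variation, and its density lies in $[e^{-2\epsilon},e^{2\epsilon}]$. The modified protocol succeeds with probability at least $2/3-3n\delta/2>1/3$. The proof of Theorem 3 uses privacy only through the range of this density, so it applies with different absolute constants. ∎
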